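# Distribution-Free Extraction of Independent Components in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) looks for linear combinations of observed variables that are independent of the rest of the data. Non-Gaussianity suffices to identify such components, but published polynomial-time algorithms also require finite moments. We show that non-Gaussianity alone suffices for efficient computation. Given observations of an arbitrary random vector, our algorithm extracts every independent component that lies at a prescribed Kolmogorov distance from the Gaussian laws. It needs no moments, no density, no bound on the mixing matrix, and no independence among the remaining coordinates. The sample size and the number of real-arithmetic operations are polynomial in the dimension and the inverse accuracy, uniformly over all such distributions. The error is small relative to the source's own increments, so the order of its values is recovered, and discrete sources can be separated exactly. An inverse-polynomial fraction of arbitrary outliers is tolerated. In this generality, tolerating a constant fraction is NP-hard.

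## 1 Introduction

Many problems in signal processing and statistics require one signal to be isolated from several simultaneous measurements. In independent component analysis [7], the observed $n$-dimensional vector is modelled as

$$x=A(s_1,\dots,s_n)^T, \tag{1}$$

where $A$ is invertible and the sources $s_i$ are independent. By the Darmois–Skitovich theorem, non-constant sources are identifiable up to order and scale if at most one is Gaussian. That theorem assumes no moments.

Hyvärinen's FastICA method [20] was designed to extract components one at a time, for nearly any source distribution, and without undue sensitivity to large observations. Its guarantees cover part of this programme. The method needs a covariance matrix, and global convergence is proved only for kurtosis. Its robustness theorem presupposes that the data have already been sphered robustly. This leaves a basic question: can an independent component be computed efficiently whatever the distribution of the data?

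Polynomial-time algorithms for (1) are known under assumptions on fourth or higher moments [4, 12, 17]. For light-tailed sources, some tolerate a constant fraction of outliers [21, 22]. Moment assumptions also underlie the algorithms for independent subspaces and non-Gaussian component analysis [16, 28].

To our knowledge, the weakest tail condition in a published polynomial-time guarantee is that of Anderson, Goyal, Nandi and Rademacher [2, 3]. They require moments of order $1+\epsilon$, and the degree of the polynomial in [2] is $O(1/\epsilon)$. Cauchy sources are therefore excluded. Chen and Bickel [6] proved consistency without moments in fixed dimension, but no polynomial bound on the computation.

Very heavy tails also change what an algorithm must achieve. Suppose that a thousand sources satisfy $P(|s_i|>r)\approx1/\log r$. If each leaks into an output with coefficient $10^{-100}$, the total leakage still exceeds 1 in most observations. Estimating the matrix to inverse-polynomial accuracy is then insufficient.

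In this paper we answer the question affirmatively, with a guarantee on the recovered signal itself. We state the result and introduce a sphering condition and two contrast functions that exist for every distribution (Section 2). We analyze the resulting estimators (Section 3) and give algorithms whose iteration counts do not depend on the magnitudes of the data (Section 4). Section 5 discusses the limits of the result, and Section 6 concludes. Proofs are in the Appendix.

## 2 Contrast functions without moments

### 2.1 Data model and main result

Let $x$ be any random vector in $\mathbb R^n$. We call $s=w^Tx$ an *independent component* with *mixing vector* $a$ if $w^Ta=1$ and

$$x=as+z,\qquad z\text{ independent of }s. \tag{2}$$

Every source in (1) is such a component. In (2), however, the interference $z$ may have arbitrary internal dependence.

We call $s$ *$\delta$-non-Gaussian* if

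$$\sup_r|P(s\le r)-P(\nu\le r)|\ge\delta$$

for every Gaussian variable $\nu$, constants included. In particular, no atom of $s$ has mass greater than $1-\delta$.

A vector $\hat w$ *extracts $s$ to accuracy $\eta$* if $\hat w^Ta\ne0$ and the output $\hat s=\hat w^Tx/\hat w^Ta$ satisfies

$$P\big(|(\hat s-\hat s')-(s-s')|\le\eta|s-s'|\big)\ge1-\eta. \tag{3}$$

The primed and unprimed quantities come from two fresh independent observations. This criterion involves no scale parameter. It implies that $\hat s$ orders a random pair of observations as $s$ does, ties included, with probability at least $1-\eta$.

We work in the real-number model. An operation is an arithmetic operation, a comparison, a square root, a Gaussian random draw, or an eigendecomposition of a symmetric matrix of order at most $n$.

**Theorem 1.** *For every $\delta>0$ there are a constant $C_\delta$ and an algorithm with the following property. Let $0<\eta<1/2$, and let $x$ be any random vector in $\mathbb R^n$. The algorithm receives $M\ge(n/\eta)^{C_\delta}$ independent observations of $x$. An adversary who has seen them may first replace a fraction at most $(\eta/n)^{C_\delta}$ by arbitrary vectors.*

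*The algorithm performs at most $M^{C_\delta}$ operations and returns at most $n$ vectors. For each $\delta$-non-Gaussian independent component $s$ of $x$, with probability at least $1-\eta$, one of these vectors extracts $s$ to accuracy $\eta$.*

**Corollary 1.**

*(a) In model (1), suppose that all sources are $\delta$-non-Gaussian, except possibly one non-constant Gaussian source. With probability at least $1-n\eta$, the algorithm extracts all $n$ sources to accuracy $\eta$.*

*(b) Suppose that $P(s=s')\ge p$, that $x$ gives every affine hyperplane probability at most $1-p$, and that $\eta<p^2$. Then a vector extracting $s$ to accuracy $\eta$ is exactly proportional to $w$.*

### 2.2 Sphering and contrast functions

We first replace the observations by differences of disjoint pairs. This preserves (2) and makes the component symmetric. For a linear map $T$, put

$$y=T(x-x'),\qquad u=\frac{y}{\sqrt{1+\|y\|^2}}.$$

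In place of ordinary sphering, we require

$$E\{uu^T\}=\lambda I,\qquad \lambda\ll1/n. \tag{4}$$

This is an equation of Maronna's type [24] for symmetrized data [26]. Taking $\lambda$ small has two effects. Large values of $y$ are rare, but every direction still contributes a measurable amount.

The first contrast function locates the mixing vector. For even $k$, let $\omega_k=e^{2\pi i/k}$, take independent copies $y_1,\dots,y_k$, and define

$$\zeta_k=\frac{\sum_{l=1}^k\omega_k^ly_l}{\sqrt{1+\sum_{l=1}^k\|y_l\|^2}},\qquad J(w)=\sum_{k=4,6,\dots,K}\operatorname{Re}E\{(w^T\zeta_k)^k\}. \tag{5}$$

The order $K$ will depend only on $\delta$. Without the denominator, each term is Good's formula for $k$ times a cumulant [15]. The denominator gives $\|\zeta_k\|\le\sqrt k$ and preserves the symmetry that makes mixed cumulants vanish. A related use of radial weights is the Gaussian damping of [2].

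The second contrast function removes the interference. Given an approximate unit mixing vector $\hat q$, it is

$$E\{|w^Tu|\},\qquad\text{to be minimized subject to }w^T\hat q=1. \tag{6}$$

Absolute-deviation fitting after radial normalization was used for regression in [10].

## 3 Analysis of the estimators

Throughout, $K$ and the positive constants $c,C$ depend only on $\delta$. Set

$$\lambda_0=c_0\eta/n,\qquad \gamma=\lambda_0^{C_0}.$$

We choose $c_0$ sufficiently small and then $C_0$ sufficiently large, both depending only on $\delta$. The constants $c,C$ do not depend on these two choices. The notation $O^*(\gamma)$ means a bound $C\gamma\lambda_0^{-C}$. By the choice of $C_0$, such errors are smaller than every fixed power of $\lambda_0$ needed below.

In this section, $y\in\mathbb R^d$ with $d\le n$. It has an independent component $t=w_0^Ty$ with unit mixing vector $q$, and $t$ is a positive multiple of $s-s'$. We assume that

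$$\|E\{uu^T\}-\lambda I\|=O^*(\gamma),\qquad\lambda_0\le\lambda\le2\lambda_0. \tag{7}$$

### 3.1 Effect of sphering

**Theorem 2.** *Under (7), $\|w_0-q\|=O^*(\gamma)$.*

Thus the component is nearly orthogonal to the interference. Symmetrized scatter functionals are known to respect independence [25, 26]. Theorem 2 is a quantitative form of this property, valid for every approximate solution and uniform over distributions.

### 3.2 Identification of the mixing vector

**Theorem 3.** *There are a polynomial $\phi(r)=\sum_{k=4,6,\dots,K}c_kr^k$ and a polynomial $J_\perp$ on $q^\perp$ such that*

$$J_0(w)=\phi(q^Tw)+J_\perp(w-qq^Tw)$$

*satisfies*

$$\|\nabla^2J(w)-\nabla^2J_0(w)\|=O^*(\gamma)(1+\|w\|)^K.$$

*If $s$ is $\delta$-non-Gaussian, then $\max_k|c_k|\ge\lambda^K$.*

The contrast therefore splits across independent parts, as kurtosis does. Unlike kurtosis, it detects every $\delta$-non-Gaussian component.

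### 3.3 Removal of the interference

Let $\hat q$ be a unit vector with $\|\hat q-q\|=O^*(\gamma)$. Put

$$w_*=\frac{w_0}{w_0^T\hat q},\qquad r_0=\inf\{r\ge0:P(|t|\le r)\ge\lambda^3\},$$

$$\pi_0=P(|t|\le r_0)\ge\lambda^3,\qquad e_0=r_0/\lambda.$$

The number $e_0$ determines the accuracy we need. It may be arbitrarily small, or zero.

**Theorem 4.** *We have $10e_0\le1/2$. If $w=w_*+e$ with $e\perp\hat q$, then:*

*(i) For $e_0<\|e\|\le1$,*
$$E\{\operatorname{sign}(w^Tu)\,e^Tu\}\ge\lambda^4\|e\|/5.$$

*(ii) For every such $e$, regardless of its norm,*
$$E\{1_{|t|\le r_0}(e^Tu)^2\}\ge\pi_0\lambda\|e\|^2/4.$$

*(iii) For $\|e\|\le10e_0$,*
$$P\big(|w^Ty/w^Tq-t|>\eta|t|\big)\le10n\lambda+100\lambda^2/\eta.$$

Part (i) says that the slope of (6) stays bounded below all the way down to distance $e_0$. This is why a polynomial sample can give far more than polynomial accuracy in $w$.

## 4 Algorithms

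### 4.1 Introduction

An iteration that gains a constant factor per step would have a running time depending on the range of the data. Our sphering and extraction algorithms avoid this by crossing empty ranges of scales in one step.

Let $N=\lfloor M/2\rfloor\ge\gamma^{-3}$, and write $x_1,\dots,x_N$ for the observed differences.

### 4.2 Algorithm for sphering

We adapt the gap rule used for matrix scaling in [23] and frame scaling in [8]. See also [11].

Set

$$m=\lambda_0N,\qquad \Delta=\gamma/N,\qquad \beta=\frac{\Delta}{2(n+1)}.$$

Let $L$ initially be the span of the data. Only points in $L$ are used, and each starts with weight $p_i=1$. In orthonormal coordinates on $L$, compute

$$T=\sqrt m\Big(\sum_ip_ix_ix_i^T\Big)^{-1/2},\qquad y_i=Tx_i,\qquad h_i=p_i(1+\|y_i\|^2)-1.$$

While $\max_i h_i>\gamma$, repeat the following steps, recomputing these quantities each time.

1. Sort the numbers $h_i$ together with 0. Choose a consecutive gap of length at least $\Delta$, and let $S$ contain the indices above it.

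2. Compute the eigenvalues $\mu_j\in[0,1]$ of $m^{-1}\sum_{i\in S}p_iy_iy_i^T$. Consider the functions
$$(1-\alpha)\sum_{i\in S}p_i,\qquad m\Big(\mu_j-\frac{\alpha\mu_j}{1-\mu_j+\alpha\mu_j}\Big),\quad j=1,\dots,\dim L. \tag{8}$$

3. Find the largest $\alpha\in(0,1)$ at which one of these functions equals $\beta$. Each equation is linear after clearing its denominator. Multiply the weights in $S$ by $\alpha$.

4. If there is no such $\alpha$, replace $L$ by the span of the current points outside $S$, and restart with unit weights.

At termination, extend $T$ by zero on $L^\perp$. Let $N_L$ be the number of points in $L$, let $\hat E$ denote their average, and put $\lambda=m/N_L$.

**Lemma 1.** *For arbitrary input points, the algorithm stops after a number of operations polynomial in $n$, $N$ and $1/\gamma$. At most $2n\lambda_0N$ points lie outside $L$, and $\|\hat E\{uu^T\}-\lambda I\|\le\gamma$.*

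### 4.3 Algorithm for the mixing vectors

Estimate each term of (5) from consecutive disjoint $k$-tuples, discarding tuples with a point outside $L$. Call the result $\hat J$. Draw a standard Gaussian vector $g$, and compute an orthonormal eigenbasis of $\nabla^2\hat J(g)$. Diagonalizing a Hessian at a random point follows [17, 19].

### 4.4 Algorithm for one unit

Run the following iteration for each eigenvector $\hat q$. Set $\kappa=\lambda^5$, $w=\hat q$ and $r=1$. Repeat $N\lceil\kappa^{-3}\rceil$ times:

1. Let $\mathcal I=\{i:|w^Tu_i|\le2r\}$. Find a vector $\tilde w$ minimizing $\hat E\{1_{\mathcal I}(\tilde w^Tu)^2\}$ subject to $\tilde w^T\hat q=1$. Write the minimum as $(\kappa\tilde r)^2$, with $\tilde r\ge0$.

2. If $\tilde r\le r/2$ and $\|\tilde w-w\|\le2r$, replace $(w,r)$ by $(\tilde w,\tilde r)$.

3. Otherwise, with $\operatorname{sign}0=0$, update
$$w^+=w-\frac{\kappa r}{2}(I-\hat q\hat q^T)\hat E\{u\operatorname{sign}(w^Tu)\},\qquad r^+=(1-\kappa^2/4)r. \tag{9}$$

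Return $T^Tw$.

Update (9) is a subgradient step with geometrically decreasing step size [13]. Step 2 crosses empty ranges of residuals, in the spirit of layered least squares [27].

### 4.5 Properties of the algorithm

- No initial estimate, preliminary covariance estimate or tail bound is required.
- The bounds on samples and operations depend on the distribution only through $\delta$.
- Components are refined separately, so there is no deflation error.
- Every average in the estimating equations has bounded summands. The effect of an outlier on these averages is bounded regardless of its size.
- Outside model (1), the returned list may also contain vectors that are not independent components.

## 5 Limits of the result

The exponent in Theorem 1 depends on $\delta$, and there is evidence that it must. Model (2) includes a single non-Gaussian direction in a Gaussian background. If the component matches $k$ Gaussian moments, statistical-query algorithms can require accuracy $n^{-\Omega(k)}$ or superpolynomially many queries [9].

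The tolerated fraction of outliers decreases with the dimension. With arbitrary interference, some decrease is necessary.

**Theorem 5.** *Suppose that, for some fixed $\epsilon>0$, a randomized polynomial-time Turing algorithm achieves the conclusion of Theorem 1 on rational data, with $\delta=1/4$, $\eta=1/50$ and an outlier fraction $\epsilon$ in every dimension. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

This theorem concerns model (2). It makes no claim about the fully independent model (1).

## 6 Conclusions

An independent component at a fixed distance from the Gaussian laws can be extracted in polynomially many operations from any random vector that contains it. Sphering at a small level replaces the covariance matrix, and self-normalized cumulants identify the mixing direction. An absolute-value contrast then removes the interference down to the source's own resolution.

The result is theoretical. The exponents have not been optimized, the order $K(\delta)$ is obtained by compactness, and rounding errors have not been analyzed.

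## A Appendix: Proofs

### A.1 Proof of Theorem 2

Write $w_0=q+v$ with $v\perp q$. Let $y_\perp$ be the projection of $y$ on $q^\perp$, and put

$$b=-v^Ty_\perp,\qquad R=\sqrt{1+\|y_\perp\|^2}.$$

Then $y_\perp$ is independent of $t$, and

$$y=(t+b)q+y_\perp,\qquad 1+\|y\|^2=R^2+(t+b)^2,\qquad |b|\le\|v\|R.$$

By (7), the eigenvalues of $E\{uu^T\}$ lie in $[\lambda/2,2\lambda]$. Markov's inequality and the symmetry of $t$ give

$$P(\|y\|>1/2)\le10n\lambda,\qquad p:=P(|t|>1/2)\le20n\lambda. \tag{10}$$

For the second bound, note that at least one of $|b+t|$ and $|b-t|$ is at least $|t|$.

*A constant bound on $v$.* Put $B=E\{\min(1,b^2/R^2)\}$. Conditionally on $y_\perp$, we have $|t+b|\ge|b|$ with probability at least $1/2$. Hence

$$2\lambda\ge E\{(q^Tu)^2\}\ge B/4.$$

The quantity $(v^Tu)^2=b^2/(R^2+(t+b)^2)$ is at most $2\min(1,b^2/R^2)$ when $|t|\le1/2$. It is always at most $(1+\|v\|^2)\min(1,b^2/R^2)$. Independence therefore gives

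$$\lambda\|v\|^2/2\le8\lambda\big(2+p(1+\|v\|^2)\big).$$

Since $p$ is small, $\|v\|\le6$.

*The final bound.* Let $\psi(r)=r/(R^2+r^2)$. Averaging over the sign of $t$ shows that $-E\{(q^Tu)(v^Tu)\}$ is the expectation of

$$\frac b2\big(\psi(t+b)-\psi(t-b)\big)=\frac{b^2(R^2+b^2-t^2)}{(R^2+(b+t)^2)(R^2+(b-t)^2)}.$$

For $|t|\le1/2$, this is at least $b^2/(2500R^2)$, because $|b|\le6R$. For every $t$, it is at least $-b^2/R^2$, because $|\psi'|\le R^{-2}$. By independence,

$$-E\{(q^Tu)(v^Tu)\}\ge\Big(\frac{1-p}{2500}-p\Big)E\{b^2/R^2\}\ge cE\{(v^Tu)^2\}\ge c\lambda\|v\|^2/2.$$

As $q\perp v$, (7) bounds the left side by $O^*(\gamma)\|v\|$. Thus $\|v\|=O^*(\gamma)$. ∎

We record a consequence. The vector $y^0=tq+y_\perp$ satisfies $\|y-y^0\|\le\|v\|\|y\|$. Both $u$ and $\zeta_k$ are bounded linear functions of a unit vector in the direction $(1,y)$ or $(1,y_1,\dots,y_k)$. Replacing $y$ by $y^0$ therefore gives versions $u^0,\zeta_k^0$ with

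$$\|u-u^0\|+\|\zeta_k-\zeta_k^0\|=O^*(\gamma)\quad\text{pointwise}. \tag{11}$$

### A.2 Proof of Theorem 3

Define $J_0$ by (5) with $y^0$ in place of $y$. The Hessian estimate follows from (11).

*Splitting.* Put $\rho^2=\sum_l(t_l^2+\|y_{\perp l}\|^2)$. Shift $t_1,\dots,t_k$ cyclically while keeping all $y_{\perp l}$ fixed. This preserves the joint law and the value of $\rho$. It multiplies $q^T\zeta_k^0$ by a primitive $k$-th root of unity, and fixes the part of $\zeta_k^0$ orthogonal to $q$.

In the binomial expansion of $(w^T\zeta_k^0)^k$, every mixed term thus has expectation zero. This proves the splitting, with

$$c_k=\operatorname{Re}E\Big\{\Big(\sum_l\omega_k^lt_l\Big)^k(1+\rho^2)^{-k/2}\Big\}. \tag{12}$$

*Non-Gaussianity after clipping.* Let $\bar t=t/\sqrt{1+t^2}$ and $m_j=E\{\bar t^j\}$. The event $R^2\le2$ is independent of $t$ and has probability at least $1/2$. Hence

$$m_2/4\le E\{(q^Tu^0)^2\}\le m_2.$$

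By (7) and (11), $\lambda/2\le m_2\le8\lambda$.

We claim that there are an even $K_0\ge4$ and $\delta_1>0$, depending only on $\delta$, with the following property. Whenever $m_2\le\delta_1$, some even cumulant of $\bar t/\sqrt{m_2}$, of order between 4 and $K_0$, has absolute value at least $\delta_1$.

Otherwise there is a sequence of such variables with $m_2\to0$ and all cumulants tending to those of $N(0,1)$. By the method of moments, $\bar t/\sqrt{m_2}$ converges in law to $N(0,1)$. So does $t/\sqrt{m_2}$, since $t=\bar t/\sqrt{1-\bar t^2}$ and $\bar t\to0$ in probability.

Write $t/\sqrt{m_2}=\xi-\xi'$, where $\xi,\xi'$ are independent copies of a $\delta$-non-Gaussian variable with median zero. The symmetrization inequality makes these variables tight. By Cramér's decomposition theorem, every subsequential limit is Gaussian with variance $1/2$. Its distribution function is continuous, so the convergence also holds in Kolmogorov distance. This contradicts $\delta$-non-Gaussianity and proves the claim.

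*A nonzero coefficient.* Set $K=K_0+2$ and expand (12). By sign symmetry, only terms

$$M_{\mathbf j}=E\Big\{\prod_lt_l^{j_l}(1+\rho^2)^{-k/2}\Big\},\qquad j_l\text{ even},\quad\sum_lj_l=k,$$

remain. Their coefficients are bounded by $C$, and

$$0\le M_{\mathbf j}\le\prod_lm_{j_l}.$$

The $k$ pure terms have coefficient 1. Each is at least $2^{-k/2-1}m_k$, because $\rho^2-t_l^2$ is independent of $t_l$ and is at most 1 with probability at least $1/2$. Here we used $E\{\min(1,\|y^0\|^2)\}\le Cn\lambda$.

We can consequently choose constants $B_2=1,B_4,\dots,B_K$ recursively so that the following holds. If $k$ is the first even order with $m_k>B_km_2^{k/2}$, the pure terms dominate the mixed ones, and $c_k\ge m_2^{k/2}$.

Suppose that there is no such order up to $K$. For $k\le K_0$, use

$$(1+\rho^2)^{-k/2}\ge1-\tfrac k2\min(1,\rho^2)$$

and

$$\min(1,\rho^2)\le2\sum_l\bar t_l^2+\sum_l\min(1,\|y_{\perp l}\|^2).$$

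Independence and the moment bounds give

$$0\le\prod_lm_{j_l}-M_{\mathbf j}\le CE\Big\{\prod_l\bar t_l^{j_l}\min(1,\rho^2)\Big\}\le Cn\lambda\,m_2^{k/2}.$$

The cumulants of $\sum_l\omega_k^l\bar t_l$ below order $k$ vanish, since $\sum_l\omega_k^{lj}=0$ for $0<j<k$. Its $k$-th moment is therefore $k\operatorname{cum}_k(\bar t)$. It follows that

$$|c_k-k\operatorname{cum}_k(\bar t)|\le Cn\lambda\,m_2^{k/2}.$$

By the claim and the smallness of $n\lambda$, some $k$ has $|c_k|\ge\delta_1m_2^{k/2}$. In both cases, $\max_k|c_k|\ge c\lambda^{K/2}\ge\lambda^K$. ∎

### A.3 Proof of Theorem 4

Since $t$ is a difference of independent copies,

$$P(|t|\le jr)\le(2j+1)P(|t|\le r)$$

for every integer $j\ge1$ and $r>0$; see [1] for a sharp form. Indeed, partition the line into half-open intervals of length $r$, with probabilities $p_i$ under one copy. The left side is at most $\sum_{|i-i'|\le j}p_ip_{i'}\le(2j+1)\sum_i p_i^2$, while $\sum_i p_i^2\le P(|t|\le r)$.

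Letting $r\uparrow r_0$ gives

$$P(|t|<Hr_0)\le5H\lambda^3\qquad(H\ge1). \tag{13}$$

This also holds when $r_0=0$. Taking $H=10/\lambda$ and using (10) proves $10e_0\le1/2$.

Let $0\ne e\perp\hat q$, and put $f=e-(e^Tq)(q+v)$. Then

$$f\perp q,\qquad \|f-e\|=O^*(\gamma)\|e\|,\qquad w^Ty=(w^Tq)t+f^Ty_\perp. \tag{14}$$

If $\|e\|\le1$, then $1/2\le w^Tq\le2$.

Define $X=f^Ty_\perp/(\|f\|R)$. This variable is independent of $t$, with $|X|\le1$ and $E\{X^2\}\ge\lambda/2$. By (11) and (14),

$$\frac{e^Tu}{\|e\|}=\frac{XR}{\sqrt{R^2+t^2}}+O^*(\gamma). \tag{15}$$

On $|t|\le r_0$, we have $R^2/(R^2+t^2)\ge4/5$. Squaring (15) and using independence proves (ii).

For (i), substitute (15) and average over the sign of $t$. The resulting main term is nonnegative. It equals $|X|R/\sqrt{R^2+t^2}$ whenever $|f^Ty_\perp|>(w^Tq)|t|$.

That inequality holds on the event $\{|t|\le r_0,\ |X|>\sqrt\lambda/2\}$, because $\|e\|>r_0/\lambda$. Moreover,

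$$E\{|X|1_{|X|>\sqrt\lambda/2}\}\ge E\{X^2\}-\lambda/4\ge\lambda/4.$$

The expectation in (i), divided by $\|e\|$, is thus at least

$$\sqrt{4/5}\,\pi_0\lambda/4-O^*(\gamma)\ge\lambda^4/5.$$

For (iii), the case $e=0$ is immediate. Otherwise, (14) bounds the error by $20r_0/\lambda$ whenever $\|y\|\le1/2$. Apply (10), and (13) with $H=20/(\eta\lambda)$. ∎

### A.4 Proof of Lemma 1

We always have $\sum_i p_iy_iy_i^T=mI$. At a start or restart, $h_i\ge0$ and $\sum_i h_i^2\le(mn)^2$. If all $h_i\ge0$ and $\max_i h_i>\gamma$, the required gap exists.

Let $Q_S$ and $Q_{S^c}$ be the sums of $p_ix_ix_i^T$ over $S$ and its complement. After rescaling,

$$p_i\|y_i\|^2\quad\text{becomes}\quad\begin{cases}mp_ix_i^T(Q_S+Q_{S^c}/\alpha)^{-1}x_i,&i\in S,\\ mp_ix_i^T(\alpha Q_S+Q_{S^c})^{-1}x_i,&i\notin S.\end{cases}$$

Thus no $h_i$ in $S$ increases, and no other $h_i$ decreases. The total decrease $D$ on $S$ is the sum of the functions (8). These functions start at zero and are nondecreasing as $\alpha$ decreases. Step 3 therefore gives $\beta\le D\le\Delta/2$. The total increase outside $S$ is at most $D$, since $\sum_i p_i\|y_i\|^2$ is constant.

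Let $\theta\ge0$ be the lower end of the gap. All $h_i$ remain nonnegative, and $\sum_i h_i^2$ changes by at most

$$-2(\theta+\Delta)D+2\theta D+2D^2\le-\Delta\beta.$$

There are at most $(mn)^2/(\Delta\beta)$ such steps between restarts.

If step 4 occurs, letting $\alpha\downarrow0$ in (8) shows that $\sum_Sp_i\le\beta$, and that $m\mu_j\le\beta$ whenever $\mu_j<1$. Let $\ell$ be the multiplicity of the eigenvalue 1. It is exactly the decrease in $\dim L$. We have

$$1\le|S|\le\sum_S(1+h_i)\le m\ell+(n+1)\beta\le m\ell+1/2.$$

Hence $\ell\ge1$, and at most $2m\ell$ points are lost. There are at most $n$ restarts, and at most $2mn$ points are lost in total.

At termination,

$$\frac{p_i}{1+\gamma}\le\frac1{1+\|y_i\|^2}\le p_i.$$

The eigenvalues of $\hat E\{uu^T\}$ therefore lie in $[\lambda/(1+\gamma),\lambda]$. ∎

### A.5 Sampling errors and outliers

The analysis uses averages of the following functions, where $e,e',g$ are unit vectors and $w,r$ are arbitrary:

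$$1,\qquad(e^Tu)(e'^Tu),\qquad\operatorname{sign}(w^Ty)e^Tu,$$

$$1_{|w^Ty|\le r},\qquad1_{|w^Ty|\le r}(e^Tu)^2,\qquad\operatorname{Re}\big[(g^T\zeta_k)^{k-2}(e^T\zeta_k)(e'^T\zeta_k)\big].$$

Each is multiplied by the indicator that its data arguments lie in $L$. All are bounded by $C$.

Let $L$ and $T$ vary too, representing $L$ as the kernel of a matrix. There are $O(n^2)$ real parameters. After square roots are cleared, each subgraph is a Boolean combination of boundedly many polynomial inequalities of degree $O(K)$.

By [14], a class described by $j$ polynomial inequalities of degree $D$ in $P$ parameters has VC dimension $O(P\log(2jD))$. Our classes thus have VC-subgraph dimension at most $Cn^2$. With probability at least $1-\eta/2$, the VC inequality bounds all deviations of the uncorrupted averages by

$$C\sqrt{\frac{n^2\log N+\log(1/\eta)}N}\le C\gamma.$$

Replacing a fraction at most $\gamma$ of the original observations changes each average by at most another $C\gamma$. We work on this event from now on. The bounds are uniform, so they apply to parameters depending on the data and on the adversary.

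By Lemma 1,

$$P(x-x'\notin L)\le2n\lambda_0+C\gamma\le3n\lambda_0. \tag{16}$$

It follows that $a\in L$. Otherwise, for each value of $z-z'$, at most one value of $s-s'$ would put $x-x'$ in $L$. That event would have probability at most $1-\delta$, contrary to (16).

The event $x-x'\in L$ therefore equals the event $z-z'\in L$. Conditioning on it preserves both independence and the law of $s-s'$. Apply Section 3 to this conditional law, with

$$q=Ta/\|Ta\|,\qquad t=\|Ta\|(s-s').$$

All the retained averages are within $C\gamma$ of their conditional expectations. In particular, Lemma 1 implies (7).

### A.6 Convergence of the one-unit algorithm

Assume that $\|\hat q-q\|=O^*(\gamma)$. We prove that the final error $e=w-w_*$ satisfies $\|e\|\le10e_0$.

*Gradient steps.* If $e_0<\|e\|\le1$, Theorem 4(i) and A.5 give

$$\hat E\{\operatorname{sign}(w^Tu)e^Tu\}\ge\kappa\|e\|.$$

Since $\|u_i\|\le1$, update (9) satisfies

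$$\|e^+\|^2\le\|e\|^2-\kappa^2r\|e\|+\kappa^2r^2/4. \tag{17}$$

If $\|e\|\le e_0$, we instead have

$$\|e^+\|\le e_0+\kappa r/2\le\max(2e_0,r^+). \tag{18}$$

*Least-squares steps.* Let $\mathcal I_0=\{i:|w_0^Ty_i|\le r_0\}$. Theorem 4(ii) and A.5 give

$$\hat E\{1_{\mathcal I_0}\}\le2\pi_0,\qquad \hat E\{1_{\mathcal I_0}(f^Tu)^2\}\ge\pi_0\lambda\|f\|^2/5\quad(f\perp\hat q).$$

The set $\mathcal I_0$ is nonempty, and $|w_*^Tu_i|\le2r_0$ on it.

If $r>2e_0$ and $\|e\|\le r$, then $\mathcal I_0\subseteq\mathcal I$. The triangle inequality yields

$$\sqrt{\pi_0\lambda/5}\,\|\tilde w-w_*\|\le\kappa\tilde r+2r_0\sqrt{2\pi_0}.$$

Using $\kappa=\lambda^5$ and $\pi_0\ge\lambda^3$, we obtain

$$\|\tilde w-w_*\|\le(\tilde r+e_0)/2. \tag{19}$$

*The phase $r>2e_0$.* Initially, $r=1$ and $\|e\|=O^*(\gamma)\le r$. For $\|e\|\le r$, the right side of (17) is at most $(1-3\kappa^2/4)r^2\le(r^+)^2$. Together with (18) and (19), this shows that every step in this phase gives

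$$\|e^+\|\le\max(r^+,2e_0).$$

Thus $\|e\|\le r$ throughout the phase, and $\|e\|\le2e_0$ when it ends.

To bound its length, put $\xi_i=|w_*^Tu_i|$. Let $\xi$ be the largest $\xi_i$ not exceeding $3r$. It exists because $\mathcal I_0$ is nonempty. Every index in $\mathcal I$ has $\xi_i\le3r$, so comparison with $w_*$ gives $\kappa\tilde r\le\xi$.

If $\xi\le\kappa r/2$, then $\tilde r\le r/2$, and (19) shows that step 2 is accepted. Otherwise, $r<2\xi/\kappa$ already. In either case, the next value of $r$ is at most $2\xi/\kappa$.

If $\xi=0$, the phase ends. If $\xi>0$, every subsequent step multiplies $r$ by at most $1-\kappa^2/4$. Within $\lceil\kappa^{-3}\rceil$ steps in total, we therefore have $3r<\xi$.

The number of indices with $\xi_i\le3r$ thus decreases in every block of that length. It stays positive throughout the phase. The phase must end within $N\lceil\kappa^{-3}\rceil$ steps.

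*The phase $r\le2e_0$.* By (17) and (18), a gradient step gives $\|e^+\|\le\max(\|e\|,2e_0)$, provided $\|e\|\le1$. An accepted least-squares step moves $w$ by at most $2r$ and at least halves $r$. All such steps together move $w$ by at most $8e_0$. By induction, $\|e\|\le10e_0\le1$ for the rest of the run. ∎

### A.7 Proof of Theorem 1 and Corollary 1

Choose $C_\delta$ large enough that $N\ge\gamma^{-3}$ and the outlier fraction is at most $\gamma$. Condition on data satisfying A.5.

By Theorem 3, $\nabla^2J_0(g)$ has eigenvector $q$ with eigenvalue $\phi''(q^Tg)$. Its other eigenvalues depend only on the projection of $g$ on $q^\perp$, which is independent of $q^Tg$.

The Carbery–Wright inequality [5] states that, for a nonzero polynomial $Q$ of degree at most $K$ and a standard Gaussian variable $\nu$,

$$P\big(|Q(\nu)|\le\tau\|Q(\nu)\|_{L^2}\big)\le C\tau^{1/K}.$$

For every real $\theta$, the polynomial $\phi''-\theta$ has a non-constant term whose coefficient has magnitude at least $\lambda^K$. By equivalence of norms, its Gaussian $L^2$ norm is at least $c\lambda^K$.

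Apply the inequality with $\tau=\lambda^K$ to each of the other eigenvalues. Also apply Markov's inequality to $\|g\|^2$. Except with probability $Cn\lambda\le\eta/2$, the eigenvalue belonging to $q$ is separated from the others by at least $c\lambda^{2K}$, and $\|g\|\le\lambda^{-1/2}$.

On this event, Theorem 3 and A.5 give

$$\|\nabla^2\hat J(g)-\nabla^2J_0(g)\|=O^*(\gamma).$$

The perturbation bound for a simple eigenvalue shows that a computed eigenvector satisfies $\|\hat q-q\|=O^*(\gamma)$, up to sign. Reversing $\hat q$ only reverses the corresponding output.

By A.6, Theorem 4(iii) and (16), this output violates the inequality in (3) with probability at most

$$13n\lambda+100\lambda^2/\eta\le\eta.$$

Lemma 1 and the explicit loop bound in Section 4.4 give the operation count. This proves Theorem 1.

For Corollary 1(a), a union bound handles the non-Gaussian sources. The argument following (16) applies to every source, including the Gaussian one, so $L=\mathbb R^n$.

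Theorem 2 does not use non-Gaussianity. Each true demixing vector annihilates the other mixing vectors, so it gives $q_i^Tq_j=O^*(\gamma)$ for $i\ne j$. Once $n-1$ eigenvectors approximate the non-Gaussian mixing vectors, the last eigenvector approximates the remaining one to $O^*(\gamma)$. Theorem 4 and A.6 do not use non-Gaussianity either, so the Gaussian source is extracted too.

For (b), put $f=\hat w/(\hat w^Ta)-w$. Since $f^Ta=0$, the error $f^T(x-x')$ is independent of $s-s'$. If $f\ne0$, this error is nonzero with probability at least $p$. With probability at least $p^2$, it is then nonzero while $s=s'$. This contradicts (3). ∎

### A.8 Proof of Theorem 5

Guruswami and Raghavendra [18] proved the following for every sufficiently small fixed $\epsilon'>0$. Given a system of integer linear equations $c_i^T\theta=b_i$, it is NP-hard to distinguish between these cases:

- some integer vector satisfies a fraction at least $1-\epsilon'$ of the equations;
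- no real vector satisfies more than half of them.

Take $\epsilon'\le\min(\epsilon,1)/10$. Draw independently a uniform equation index $i$, a uniform $\sigma\in\{0,1\}$ and a uniform $s\in\{-1,1\}$. Give the assumed algorithm observations

$$(s+\sigma b_i,\ \sigma c_i).$$

In the first case, let $\theta$ be the promised vector. By Markov's inequality, with probability at least $0.9$, these observations are an $\epsilon$-corruption of a sample from

$$x=(s+\sigma c_i^T\theta,\ \sigma c_i).$$

For this vector, $s$ is a $1/4$-non-Gaussian independent component, with $a=(1,0)$ and $w=(1,-\theta)$. With probability at least $0.88$, some output extracts it to accuracy $\eta=1/50$. Normalize that output to $(1,-\hat\theta)$.

For two fresh observations, the event $\{s=s',\ \sigma=1,\ \sigma'=0\}$ has probability $1/8$. On it, the inequality in (3) requires $c_i^T(\hat\theta-\theta)=0$. Hence $\hat\theta$ satisfies a fraction at least $1-8\eta-\epsilon'>1/2$ of the equations.

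Checking all returned vectors distinguishes the two cases in randomized polynomial time. ∎
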